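# Optimal Privacy-Conscious Design under PAC Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A private learning algorithm is usually tuned within a family chosen in advance. Sridhar, Zhu and Devadas did this for PAC Privacy, fitting a ridge penalty and a gradient step size to a mutual information budget. We remove the restriction to a family. We optimize over all learners that train on the secret subset and all zero-mean noise, and we determine the smallest error, including its leading constant.**

For linear regression with a Gaussian prior, the optimum is the value of an explicit convex program. The relative error of this formula vanishes with the leverage of individual records, in every dimension and at every budget. For gradient descent, we remove a logarithmic factor from the earlier bound and extend it from quadratics to all smooth, strongly convex losses, given enough records. Our guarantee holds with one secret subset for the whole run and with every gradient released, and we prove a matching lower bound. The main tool is a dimension-free log-determinant inequality for sums of random signs.

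## 1. Introduction

A trained model can reveal which records were used to train it [2]. Differential privacy (DP) limits this leakage with noise scaled to worst-case sensitivity [3]. PAC Privacy [4], [5] trains on a secret random subset of a data pool and bounds the mutual information (MI) between that subset and the release. Its noise depends on how much the output varies across subsets.

Sridhar, Zhu and Devadas [1] observed that this makes privacy part of the bias-variance tradeoff. With a budget $B$, their mechanism multiplies the variance of a scalar estimator by $1+1/(2B)$. They minimize the resulting error over a ridge penalty, and a related bound over a step size. They call this *privacy-conscious design*.

Each of these results optimizes one parameter of one algorithm. Other work improves the noise added to a given output [5], [6], [7]. Neither approach tells us how much could be gained by changing the algorithm itself, for example by rounding, clipping or posterior sampling. We answer this question for both problems studied in [1].

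**Contributions.**

1) We prove a lower bound for every private design in every regular statistical model (Theorem 1). A budget $B$ reduces the Fisher information $F$ of the pool to
$$F^{1/2}K(I+K)^{-1}F^{1/2}\quad\text{for some }K\text{ with }-\tfrac12\ln\det(I-K)\le B,$$
up to an explicit factor that is close to one when no record dominates.

2) We attain this bound for linear regression (Theorem 2). In one dimension, the constant $C=1/(2B)$ in [1, Thm. 3 and Cor. 1] becomes $1/(2(e^{2B}-1))$, which is less than $C/2$. No design improves it further.

3) We strengthen the gradient descent guarantee of [1, Thms. 4 and 5] (Theorem 3 and Corollary 2). For $\mu$-strongly convex losses in $d$ dimensions, with initial distance $R$ and gradient variance $\sigma^2$ at the optimum, the squared error is at most
$$(1+o(1))\Big(\frac1{R^2}+\frac{\mu^2(1-e^{-2B/d})}{\sigma^2}\Big)^{-1}.$$
The earlier bound can exceed this by an unbounded factor, and it requires constant gradient variance and a fresh secret at every step.

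4) We show that no design beats this error, or its refinement for anisotropic gradients, by any constant factor (Theorem 4).

**Paper Organization.** Section 2 fixes the model. Section 3 gives upper and lower bounds for arbitrary estimators. Sections 4 and 5 treat regression and gradient descent, and Section 6 compares the results with [1]. Section 7 discusses related work and Section 8 concludes. The longer proofs are in the appendices.

## 2. Preliminaries on PAC Privacy

Let $\mathcal U=(z_1,\dots,z_n)$ be the pool. The secret $S\subseteq\{1,\dots,n\}$ contains each index independently with probability $1/2$. Put $\xi_i=1$ for $i\in S$ and $\xi_i=-1$ otherwise. We write $z_S$ for $S$ together with its records. Information is measured in nats.

A release $Y$ is *$B$-private* if $\mathsf{MI}(S;Y)\le B$ for every fixed pool. By [4, Thm. 1], this bounds the advantage of every inference attack on $S$, even when the adversary knows $\mathcal U$.

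**Definition 1 (Design).** *A design is a randomized map $(\mathcal U,S)\mapsto Y\in\mathbb R^d$ such that $\mathbb E[Y\mid\mathcal U,S]$ is a function of $z_S$.*

Thus a design may run any randomized learner on $z_S$ and then add any zero-mean noise. The noise may be non-Gaussian and may depend on the secret and on the entire pool. Both constructions of [1, Defs. 3 and 4] have this form.

**Remark.** *Some restriction is necessary. An estimate computed from the whole pool is independent of $S$, so it has zero MI without any noise. Releases of this kind are used deliberately in [7]. Our lower bounds do not apply to them, nor to algorithms that read fresh subsets.*

**Budget sets.** For $B>0$ and $\Sigma\succeq0$, define
$$\mathcal K_B=\{0\preceq K\prec I:\ -\tfrac12\ln\det(I-K)\le B\},\qquad \Psi_B(\Sigma)=\inf_{K\in\mathcal K_B,\ K\succ0}\operatorname{tr}(\Sigma K^{-1}).$$
The set $\mathcal K_B$ is compact and convex, and $t\mathcal K_B\subseteq\mathcal K_{tB}$ for $0<t\le1$. The function $\Psi_B$ is monotone and homogeneous, and depends only on the eigenvalues of $\Sigma$. Moreover,
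$$\Psi_B(\Sigma)\le\min\Big\{\frac{\operatorname{tr}\Sigma}{1-e^{-2B/d}},\ \operatorname{tr}\Sigma+\frac{(\operatorname{tr}\Sigma^{1/2})^2}{2B}\Big\}.\tag{1}$$
For the first bound, take $K$ proportional to $I$. For the second, which is the calibration of [5], take $K^{-1}=I+\Sigma^{-1/2}\operatorname{tr}(\Sigma^{1/2})/(2B)$ and pass to a limit if $\Sigma$ is singular.

**Standard tools.** We use Gaussian maximum entropy, Gaussian concentration [10], and the following three results.

*Donsker–Varadhan* [10]. If $X'$ is an independent copy of $X$, then
$$\mathsf{MI}(X;Y)\ge\mathbb E\varphi(X,Y)-\mathbb E\ln\mathbb E_{X'}e^{\varphi(X',Y)}.\tag{2}$$

*Geometric Brascamp–Lieb* [11]. Let $u_i$ be unit vectors and $c_i>0$ with $\sum_i c_iu_iu_i^\top\preceq I$. For $G\sim\mathcal N(0,I)$, $g\sim\mathcal N(0,1)$ and $f_i\ge0$,
$$\mathbb E\prod_i f_i(u_i^\top G)^{c_i}\le\prod_i(\mathbb Ef_i(g))^{c_i}.\tag{3}$$
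The usual statement assumes that the sum equals $I$. Adding constant functions gives this version.

*Matrix concentration* [12, Thms. 3.6.1 and 4.6.1]. For independent symmetric matrices $X_i$, fixed symmetric $r\times r$ matrices $A_i$, and $t>0$,
$$\mathbb E\lambda_{\max}\Big(\sum_iX_i\Big)\le\frac1t\ln\operatorname{tr}\exp\sum_i\ln\mathbb Ee^{tX_i},\tag{4}$$
$$\Pr\Big[\lambda_{\max}\Big(\sum_i\xi_iA_i\Big)\ge t\Big]\le r\exp\Big(-\frac{t^2}{2\|\sum_iA_i^2\|}\Big).\tag{5}$$

## 3. The Limits of Designing for Privacy

### 3.1. Privacy and Utility

Suppose that the pool is random, with a law that depends on a parameter $w\in\mathbb R^d$. An estimator $m=m(z_S)$ varies both with the pool and with the subset. Only the second kind of variation has to be hidden. The next lemma restates the log-determinant bound of [4, Thm. 3] in a form that separates the two.

**Lemma 1.** *Let $\Sigma=\operatorname{Cov}(m\mid\mathcal U)$, let $K\in\mathcal K_B$ be positive definite, and let $G$ be an independent standard Gaussian vector. Then $Y=m+\Sigma^{1/2}(K^{-1}-I)^{1/2}G$ is a $B$-private design, and*
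$$\mathbb E\|Y-w\|^2=\mathbb E\big\|\mathbb E[m\mid\mathcal U]-w\big\|^2+\operatorname{tr}\big(\mathbb E[\Sigma]K^{-1}\big).$$

*Proof.* Fix the pool and write $m=\mathbb Em+\Sigma^{1/2}X$ with $\operatorname{Cov}X\preceq I$. The release is a function of $X+(K^{-1}-I)^{1/2}G$, whose covariance is at most $K^{-1}$. By maximum entropy, its MI with $S$ is at most
$$\tfrac12\ln\det K^{-1}-\tfrac12\ln\det(K^{-1}-I)=-\tfrac12\ln\det(I-K)\le B.$$
The error formula holds because $\mathbb E[m\mid\mathcal U]-w$, $m-\mathbb E[m\mid\mathcal U]$ and the noise are orthogonal in $L^2$. □

### 3.2. What a Release Reveals About Random Signs

For a converse, we must limit how well a release predicts signed sums of records. For a standard Gaussian vector, the covariance of the best prediction lies in $\mathcal K_B$. We show that nearly the same holds for random signs.

**Lemma 2.** *Let $a_1,\dots,a_n\in\mathbb R^d$ satisfy $\sum_i a_ia_i^\top\preceq hI$ and $\|a_i\|^2\le\delta$. Suppose $\mathsf{MI}(\xi;Y)\le B$, and let $\hat D=\mathbb E[\sum_i\xi_ia_i\mid Y]$. Then*
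$$\mathbb E\hat D\hat D^\top\in(h+4h^{2/3}\delta^{1/3})\,\mathcal K_B.$$

The proof is in Appendix A. For $h=1$, the entropy argument for the level-one inequality [13] gives the trace bound $\mathbb E\|\hat D\|^2\le2B$. That bound loses the leading constant unless the budget per direction is small. Lemma 2 recovers the full Gaussian constraint, with a multiplicative loss that does not depend on $d$ or $B$.

We will apply the lemma conditionally on random vectors $a_i$. Set
$$h=\max\Big\{1,\ \mathbb E\Big\|\sum_i a_ia_i^\top\Big\|\Big\},\qquad\delta=\mathbb E\max_i\|a_i\|^2,\qquad s=h+4h^{2/3}\delta^{1/3}.\tag{6}$$
If a random matrix lies in $\tau\mathcal K_B$ for a random $\tau\ge0$, then its mean lies in $(\mathbb E\tau)\mathcal K_B$, by convexity. Hölder's inequality therefore gives, after averaging over the $a_i$,
$$\mathbb E\hat D\hat D^\top\in s\,\mathcal K_B.\tag{7}$$

### 3.3. A Lower Bound for Arbitrary Designs

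Let $w$ have a continuously differentiable density $\pi$ on $\mathbb R^d$ and a finite second moment. Given $w$, let the records be independent, with positive densities $p_i(z_i\mid w)$ that are continuously differentiable in $w$. Write $\psi_0=\nabla\ln\pi(w)$ and $\psi_i=\nabla_w\ln p_i(z_i\mid w)$, and assume $\mathbb E[\psi_i\mid w]=0$ for $i\ge1$. Choose positive definite matrices
$$J\succeq\mathbb E\psi_0\psi_0^\top,\qquad F\succeq\sum_{i=1}^n\mathbb E\psi_i\psi_i^\top.$$
Define
$$J_K=J+F^{1/2}K(I+K)^{-1}F^{1/2},\qquad\mathcal R_B(F,J)=\min_{K\in\mathcal K_B}\operatorname{tr}J_K^{-1}.\tag{8}$$
This is a convex program, since $K(I+K)^{-1}=I-(I+K)^{-1}$ is operator concave. Its value is defined and continuous for all $F\succeq0$.

**Theorem 1.** *Define $s$ by (6) with $a_i=F^{-1/2}\psi_i$. For every $B$-private design with finite error, there is a $K\in\mathcal K_B$ such that*
$$\mathbb E(Y-w)(Y-w)^\top\succeq s^{-1}J_K^{-1}.$$
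*In particular, $\mathbb E\|Y-w\|^2\ge\mathcal R_B(F,J)/s$.*

*Proof.* Put $e=Y-w$, $A=\sum_ia_i$ and $D=\sum_i\xi_ia_i$. We begin with the van Trees identity [14]. Let $p(w,\mathcal U)$ be the joint density. For almost every pool, the function $w\mapsto(\mathbb E[Y\mid\mathcal U]-w)\,p(w,\mathcal U)$ and its derivatives are integrable, by Cauchy–Schwarz. The derivatives therefore integrate to zero, which gives
$$\mathbb E\big[e(\psi_0+F^{1/2}A)^\top\big]=I.$$

Next, $A-D=2\sum_{i\notin S}a_i$ has mean zero given $(w,z_S)$, while $\mathbb E[e\mid w,\mathcal U,S]$ is a function of $(w,z_S)$. Hence, with $\hat D=\mathbb E[D\mid Y,\mathcal U,w]$,
$$\mathbb E[eA^\top]=\mathbb E[eD^\top]=\mathbb E[e\hat D^\top].$$
Given $(\mathcal U,w)$, the signs are uniform and have MI at most $B$ with $Y$. By (7), $\mathbb E\hat D\hat D^\top=sK$ for some $K\in\mathcal K_B$.

Now let
$$X=\psi_0+F^{1/2}(I+K)^{-1}(KA+\hat D).$$
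The two identities above give $\mathbb E[eX^\top]=I$. The vectors $\psi_0$, $A$ and $\hat D$ have zero cross moments, because $\mathbb E[A\mid w]=0$ and $\mathbb E[\hat D\mid\mathcal U,w]=0$. Since $\mathbb EAA^\top\preceq I$ and $s\ge1$,
$$\mathbb EXX^\top\preceq J+F^{1/2}(I+K)^{-1}(K^2+sK)(I+K)^{-1}F^{1/2}\preceq sJ_K.$$
Expanding the second moment matrix of $e-(sJ_K)^{-1}X$ proves the claim. □

**Remark.** *The matrix $K$ describes how the budget is divided among directions. As $K\to I$, the information term in (8) tends to $F/2$, which is what a half-sample carries without privacy.*

## 4. Ridge Regression

### 4.1. Problem Setup

Fix features $x_1,\dots,x_n\in\mathbb R^d$, not all zero, and treat them as known constants of the model. The records are the labels $y_i=x_i^\top w+\sigma g_i$, with independent standard Gaussian $g_i$. Let $w\sim\mathcal N(0,J^{-1})$. The prior covariance takes the place of the known signal strength in [1]. Let $\mathsf{OPT}_B$ be the infimum of $\mathbb E\|Y-w\|^2$ over all $B$-private designs.

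The Fisher information, the scaled signal-to-noise ratio and the largest ridge leverage are
$$F=\frac1{\sigma^2}\sum_ix_ix_i^\top,\qquad Q=\tfrac12\|J^{-1/2}FJ^{-1/2}\|,\qquad\kappa=\max_i\frac{x_i^\top(J+F)^{-1}x_i}{\sigma^2}.$$
Our error term depends only on
$$\theta=\kappa\ln\frac{2n(1+Q)}{\kappa}.$$
If all records have comparable leverage, then $\kappa=O(d/n)$. We do not assume orthogonal features or $d\le n$.

### 4.2. MSE Analysis

Let $P_S=J+\sigma^{-2}\sum_{i\in S}x_ix_i^\top$ and $P=\mathbb EP_S=J+F/2$. Our estimator is ridge regression on $S$, followed by a fixed linear map:
$$m=2WP\,P_S^{-1}\sum_{i\in S}x_iy_i/\sigma^2.\tag{9}$$
Appendix C shows that its error under Lemma 1 is controlled by
$$\mathcal L_F(W)=\|(I-WF)J^{-1/2}\|_{\mathrm{HS}}^2+\operatorname{tr}(WFW^\top)+\Psi_B(WFW^\top).$$
The three terms are the squared bias, the variance due to the pool, and the privatized variance due to the subset. Their optimal tradeoff coincides with the lower bound (8).

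**Lemma 3.** *If $F\succ0$, then $\inf_W\mathcal L_F(W)=\mathcal R_B(F,J)$. For every $F\succeq0$ and $\alpha>0$,*
$$\mathcal R_B(F+\alpha J,J)\le\mathcal R_B(F,J)\le(1+\alpha)\,\mathcal R_B(F+\alpha J,J).$$

The proof is in Appendix B.

### 4.3. Optimizing over All Designs

**Theorem 2.** *There is an absolute constant $c$ such that, if $\theta\le2^{-8}$, then for every $B>0$,*
$$\Big|\frac{\mathsf{OPT}_B}{\mathcal R_B(F,J)}-1\Big|\le c\,\theta^{1/4}.$$
*The upper bound is achieved by (9) with Gaussian noise, and holds for every prior with $\mathbb Eww^\top=J^{-1}$.*

The proof is in Appendix C. For $d=1$, the upper bound includes a fixed coefficient $w^*$ with $J=1/w^{*2}$, which is the setting of [1]. For orthogonal features the program can be solved explicitly.

**Corollary 1.** *Let $F$ be diagonal, $J^{-1}=\operatorname{diag}(\pi_j)$ and $Q_j=\pi_jF_{jj}/2$. Then*
$$\mathcal R_B(F,J)=\min_{b_j\ge0,\ \sum_jb_j\le B}\ \sum_j\frac{\pi_j(1+C_j)}{Q_j+1+C_j},\qquad C_j=\frac1{2(e^{2b_j}-1)},$$
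*where a term with $b_j=0$ equals $\pi_j$. At the optimum there is a $\nu>0$ such that $b_j=0$ whenever $\pi_jQ_j\le\nu$. For the other coordinates, $k_j=1-e^{-2b_j}$ solves*
$$\pi_jQ_j(1-k_j)=\nu\big(1+(1+2Q_j)k_j\big)^2.$$

*Proof.* The convex program (8) is invariant under conjugation of $K$ by diagonal sign matrices. Averaging shows that a diagonal $K$ is optimal. Its $j$th term is $\pi_j(1+k_j)/(1+(1+2Q_j)k_j)$. Substituting for $k_j$ gives the formula, and the Karush–Kuhn–Tucker conditions give the threshold rule. □

The shrinkage of coordinate $j$ is that of the ridge penalty $\lambda_j=(1+C_j)\sigma^2/\pi_j$. Weak coordinates receive no budget and are released as zero.

## 5. Gradient Descent

### 5.1. Problem Setup

Fix a pool of $n\ge2$ losses $\phi_i:\mathbb R^d\to\mathbb R$, each $\mu$-strongly convex and $L$-smooth. Let $f$ be their average, $w^*$ its minimizer, and $f_S$ the average over $S$. As in [1], we condition on $S\ne\emptyset$. We draw $S$ only once.

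Put $g_S=\nabla f_S(w^*)$. By the formulas for sampling without replacement, $\mathbb Eg_S=0$ and
$$\Gamma:=\mathbb Eg_Sg_S^\top=\frac{\mathbb E[1/|S|]-1/n}{n-1}\sum_i\nabla\phi_i(w^*)\nabla\phi_i(w^*)^\top.\tag{10}$$
Let $\ell$ be a common Lipschitz constant of the maps $\nabla\phi_i-\nabla f$. One can always take $\ell=L-\mu$. The quadratics with constant gradient variance in [1, Cor. 2] have $\ell=0$.

Choose a horizon $T$, a step size $0<\eta\le\min\{1/L,1/(2\mu)\}$ and a matrix $V\succ0$. Set
$$q=1-\eta\mu,\qquad\gamma=1-q^T,\qquad\omega_t=(1-q)q^{T-1-t}/\gamma\quad(0\le t<T).$$
The weights $\omega_t$ sum to one. Starting from $w_0=0$, the algorithm releases $\hat g_t$ and updates
$$\hat g_t=\nabla f_S(w_t)+\Delta_t,\qquad w_{t+1}=w_t-\eta\hat g_t,\tag{11}$$
with independent $\Delta_t\sim\mathcal N(0,V/\omega_t)$. Geometrically decaying noise was analyzed under DP by Hong, Wang and Zhou [9], and we borrow that idea.

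Write $e_t=w_t-w^*$ and $\mathcal I=\mathsf{MI}(S;\hat g_0,\dots,\hat g_{T-1})$. We use the standard fact that a gradient step on $f$ or on $f_S$ is a $q$-Lipschitz map.

### 5.2. Guarantees with a Single Secret

Split the gradient as
$$\nabla f_S(w_t)=\nabla f(w_t)+g_S+\rho_t.$$
The adversary can compute the first term. The second is the same in every round, so the rounds act together as one Gaussian release of $g_S$ with noise covariance $V$. The difficulty is the remainder $\rho_t$, which is evaluated at a point that depends on the secret. We bound it in terms of the leakage itself, using information to control adaptivity as in [15], [16]. Let
$$v_t=\sum_{j<t}q^{2(t-1-j)}\frac{\eta^2\operatorname{tr}V}{\omega_j}=\gamma(1-q^t)q^{t-T}\frac{\operatorname{tr}V}{\mu^2}.$$

**Lemma 4.** *For an absolute constant $c_0$,*
$$\mathbb E\|\rho_t\|^2\le c_0\ell^2\,\frac{(\mathcal I+2)\ln(en)}n\Big(q^{2t}\|e_0\|^2+\frac{\operatorname{tr}\Gamma}{\mu^2}+v_t\Big).$$

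The proof is in Appendix D.

**Theorem 3.** *Let $b\ge\frac12\ln\det(I+V^{-1}\Gamma)$, $N=\operatorname{tr}(\Gamma+V)/\mu^2$ and*
$$\chi=8c_0(1+b)\,\frac{\ell^2\ln(en)}{n\,\lambda_{\min}(V)}\Big((1+\eta\mu T)N+q^T\|e_0\|^2\Big).$$
*If $\chi\le1+b$, then algorithm (11) satisfies $\mathcal I\le(\sqrt b+\sqrt\chi)^2$ and*
$$\mathbb E\|e_T\|^2\le\big(1+\sqrt{\chi/d}\big)^2\Big(q^{2T}\|e_0\|^2+(1-q^T)^2N\Big).$$

*Proof.* Let $\Omega=\lambda_{\min}(V)^{-1}\sum_t\omega_t\mathbb E\|\rho_t\|^2$, which is finite. We prove both bounds with $\Omega$ in place of $\chi$, and then show that $\Omega\le\chi$.

*Privacy.* A tilde denotes multiplication by $V^{-1/2}$. For a fixed pool, the transcript is in bijection with the sequence
$$y_t=V^{-1/2}(\hat g_t-\nabla f(w_t))=\tilde g_S+\tilde\rho_t+\tilde\Delta_t.$$
Put $U=V^{-1/2}\Gamma V^{-1/2}$ and $K=U(I+U)^{-1}$, so that $\operatorname{tr}K\le\ln\det(I+U)\le2b$. Let $p_x$ be the density of independent vectors $y_t\sim\mathcal N(x,I/\omega_t)$, and let $\bar p$ be its mixture over $x\sim\mathcal N(0,U)$. Since $\bar p$ does not depend on $S$,
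$$\mathcal I\le\mathbb E\ln\frac{p(y\mid S)}{p_{\tilde g_S}(y)}+\mathbb E\ln\frac{p_{\tilde g_S}(y)}{\bar p(y)}.$$
By the chain rule, the first term equals $\frac12\sum_t\omega_t\mathbb E\|\tilde\rho_t\|^2\le\Omega/2$.

For the second term, $\sum_t\omega_ty_t$ is sufficient for $x$ and has law $\mathcal N(x,I)$ under $p_x$. In the actual run it equals $\tilde g_S+\bar\rho+\bar\Delta$, where $\bar\rho=\sum_t\omega_t\tilde\rho_t$ and $\bar\Delta=\sum_t\omega_t\tilde\Delta_t$. The second log-ratio is therefore
$$\tfrac12\ln\det(I+U)+\tfrac12\tilde g_S^\top(I-K)\tilde g_S+\tilde g_S^\top(I-K)(\bar\rho+\bar\Delta)-\tfrac12(\bar\rho+\bar\Delta)^\top K(\bar\rho+\bar\Delta).$$
Here $\bar\Delta\sim\mathcal N(0,I)$ is independent of $S$, and $\mathbb E\|\bar\rho\|^2\le\Omega$. The forms $\tilde g_S^\top(I-K)\tilde g_S$ and $\bar\Delta^\top K\bar\Delta$ both have mean $\operatorname{tr}K$, so they cancel in expectation. We drop $-\frac12\bar\rho^\top K\bar\rho$ and apply Cauchy–Schwarz to the two terms linear in $\bar\rho$. The expectation is then at most
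$$b+\Big(\sqrt{\operatorname{tr}(K-K^2)}+\sqrt{\operatorname{tr}K^2}\Big)\sqrt\Omega\le b+2\sqrt{b\Omega}.$$
Thus $\mathcal I\le(\sqrt b+\sqrt\Omega)^2$.

*Utility.* Let $\Phi(e)=e-\eta\nabla f(w^*+e)$. Starting from $e_0$ and using the same noise, define
$$e'_{t+1}=\Phi(e'_t)-\eta(g_S+\Delta_t),\qquad e''_{t+1}=\Phi(e''_t)-\eta\Delta_t.$$
Contraction gives $\|e'_t-e''_t\|\le(1-q^t)\|g_S\|/\mu$. Since $e''_t$ is independent of $S$ and $\mathbb Eg_S=0$,
$$|\mathbb E\langle\Phi(e'_t),g_S\rangle|=|\mathbb E\langle\Phi(e'_t)-\Phi(e''_t),g_S\rangle|\le q(1-q^t)\operatorname{tr}\Gamma/\mu.$$
Consequently,
$$\mathbb E\|e'_{t+1}\|^2\le q^2\mathbb E\|e'_t\|^2+\Big(\frac{2\eta q(1-q^t)}\mu+\eta^2\Big)\operatorname{tr}\Gamma+\frac{\eta^2\operatorname{tr}V}{\omega_t}.$$
Using $q(1-q^t)/\mu+\eta=(1-q^{t+1})/\mu$, induction gives
$$\mathbb E\|e'_t\|^2\le q^{2t}\|e_0\|^2+(1-q^t)^2\operatorname{tr}\Gamma/\mu^2+v_t.$$
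At $t=T$ the right side is $q^{2T}\|e_0\|^2+\gamma^2N$. Contraction also gives $\|e_T-e'_T\|\le(\gamma/\mu)\sum_t\omega_t\|\rho_t\|$, so
$$\mathbb E\|e_T-e'_T\|^2\le\gamma^2\lambda_{\min}(V)\,\Omega/\mu^2\le\gamma^2N\Omega/d.$$
The triangle inequality in $L^2$ yields the error bound.

*The remainder.* We have $\sum_t\omega_tq^{2t}=q^{T-1}\le2q^T$ and $\sum_t\omega_tv_t\le2\eta\mu TN$. Lemma 4 then gives $\Omega\le\beta(\mathcal I+2)$, where $\beta=\chi/(4(1+b))\le1/4$. Substituting $\mathcal I\le2b+2\Omega$ and rearranging gives $\Omega\le4\beta(1+b)=\chi$. □

**Remark.** *When $\ell=0$ we have $\chi=0$, so the theorem needs no condition on $n$. If only a bound $\sigma^2\ge\operatorname{tr}\Gamma$ is available, one can take $V=\sigma^2I/(d(e^{2b/d}-1))$. Then $N\le\sigma^2/(\mu^2(1-e^{-2b/d}))$.*

### 5.3. Optimizing Privatized Gradient Descent

The main term in Theorem 3 is a quadratic in $q^T$, so its minimizer has a closed form.

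**Corollary 2.** *Let $\Gamma\ne0$, $0<B\le d$ and $0<\varepsilon\le1$, and let $R>0$ bound $\|e_0\|$. Put $N_B=\Psi_B(\Gamma)/\mu^2$ and $\Lambda=\ln(e+R^2/N_B)$. Suppose that, for a sufficiently large absolute constant $c_1$,*
$$T\ge\frac{2L\Lambda}\mu,\qquad\frac n{\ln(en)}\ge\frac{c_1}{\varepsilon^3}\,\frac{\ell^2}{\mu^2}\,d\Big(1+\frac1B\Big)\Lambda.$$
*Then there is an explicit $V$ for which the step size*
$$\eta^*=\frac1\mu\Big[1-\big(1+R^2/N\big)^{-1/T}\Big]$$
*gives $\mathcal I\le B$ and*
$$\mathbb E\|e_T\|^2\le(1+7\varepsilon)\Big(\frac1{R^2}+\frac{\mu^2}{\Psi_B(\Gamma)}\Big)^{-1}.$$

The proof is in Appendix E. Inequality (1) gives the form stated in the introduction. The next theorem shows that the bound is sharp for every positive definite gradient covariance. It applies even to designs that release only a final model and use unlimited computation.

**Theorem 4.** *Fix $d$, positive numbers $B,\mu,R$, and $\Gamma_0\succ0$. For each $n$ there is a distribution on pools of losses $\phi_i(w)=\frac\mu2\|w-z_i\|^2$, with $\mathbb E\|w^*\|^2=R^2$ and $\mathbb E\Gamma\to\Gamma_0$, such that*
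$$\lim_{n\to\infty}\ \inf_Y\ \mathbb E\|Y-w^*\|^2=\Big(\frac1{R^2}+\frac{\mu^2}{\Psi_B(\Gamma_0)}\Big)^{-1}.$$
*The infimum is over all $B$-private designs, and algorithm (11) attains the limit.*

The proof is in Appendix F.

## 6. Comparison with Earlier Designs

The comparisons below evaluate the formulas above. We report no experiments.

### 6.1. Ridge Regression Results

In one dimension, Corollary 1 and [1, Cor. 1] both have the form $w^{*2}(1+C)/(Q+1+C)$. Table 1 lists $1+C$ at the budgets used in [1].

TABLE 1. THE VARIANCE MULTIPLIER $1+C$ IN ONE DIMENSION.

| Budget $B$ | $2^{-2}$ | $2^{-4}$ | $2^{-6}$ | $2^{-8}$ | $2^{-10}$ |
|---|---|---|---|---|---|
| Analysis of [1] | 3 | 9 | 33 | 129 | 513 |
| Optimum over all designs | 1.77 | 4.76 | 16.75 | 64.75 | 256.75 |

Most of the difference arises because the analysis in [1] charges for the total variance, including label noise. Once the pool is fixed, only half of that variance depends on the secret. In higher dimensions, an uneven division of the budget can save a further factor of up to $d$, as anisotropic noise does in [5]. Theorem 2 shows that, after these changes, nonlinear learners and non-Gaussian noise gain nothing to leading order.

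### 6.2. Gradient Descent Results

Suppose that the coordinates are alike, and put $\sigma^2=\operatorname{tr}\Gamma$ and $R=\|e_0\|$. Summing [1, Cor. 2] over coordinates gives the bound
$$q^TR^2+\frac\eta\mu\Big(1+\frac{dT}{2B}\Big)\sigma^2(1-q^T).\tag{12}$$
Let $N_0=d\sigma^2/(2B\mu^2)$ and $x=\eta\mu T$, and assume $r=R^2/N_0>1$ and $L\ge2\mu$. Then $e^{-2x}\le q^T\le e^{-x}$. Splitting at $x=\frac14\ln r$ shows that, for every admissible $\eta$ and $T$, (12) is at least
$$N_0\min\big\{\sqrt r,\ \tfrac14(1-r^{-1/4})\ln r\big\}.$$
Corollary 2 gives at most $(1+7\varepsilon)(1+2B/d)N_0$. The ratio of the two bounds is thus $\Omega(\ln r)$. When $\sigma^2$ is of order $1/n$ and the other parameters are fixed, this is $\Omega(\ln n)$.

## 7. Related Work

**Noise calibration under PAC Privacy.** The closest work is [1], which poses the design problem that we study. The log-determinant bound comes from [4], and practical anisotropic calibration from [5]. Zhang and Vorobeychik [6] optimize non-Gaussian noise, and Ertan et al. [7] use the optimal channel for a one-bit output. In [4]–[7], the noise is optimized for a given output. Our lower bounds also range over the learner.

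**Lower bounds through information.** Averaged over pools, the leakage considered here is a Poisson-sampled form of conditional mutual information [17]. Attias et al. [18] and Yueksel [19] show that accurate convex learning forces conditional information to be large, with orders of growth established in high dimension. Theorems 2 and 4 give leading constants at any fixed budget. Comparing the scores of sampled and unsampled records is the idea behind fingerprinting and score attacks [18], [20]. Barnes and Özgür [21] bound the trace of the Fisher information by MI for sub-Gaussian scores. Zhu and Lafferty [22] obtain sharp risks when the estimator is limited to a given number of bits. What we add is Lemma 2 and the combination of the pool score with the predicted subset score in Theorem 1.

**Private gradient descent.** Under DP, decaying noise removes a logarithmic factor [9], and the exact privacy of the final iterate is known for strongly convex losses [22]. Both results rely on worst-case gradient sensitivity, which we do not assume. Zhu, Sridhar and Devadas [8] allow a persistent secret under PAC Privacy by tracking the adversary's posterior. That method is tested in [1, App. I] without a convergence theorem. Theorem 3 fixes the noise schedule before the run and needs no posterior.

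## 8. Conclusions

We have determined the optimal error of privacy-conscious design, to leading order, for linear regression with a Gaussian prior and for smooth, strongly convex optimization. In both problems, shrinkage with suitably shaped Gaussian noise matches a lower bound that holds for all designs.

Several questions remain. Like those of [1], our parameter choices use knowledge of the signal and noise levels, and we do not know the cost of adapting to them. The error term in Theorem 2 and the sample size in Corollary 2 may be improvable. Theorem 4 uses losses with equal curvature in all directions, so preconditioning may do better on other instances. Finally, Theorem 1 applies to non-Gaussian priors, but we have not shown that it is tight for them.

## Appendix A. Proof of Lemma 2

*Proof.* The claim is trivial if $h=0$ or $\delta=0$. By scaling, assume $h=1$. Add vectors of squared norm at most $\delta$ until $\sum_ia_ia_i^\top=I$, and give them fresh signs independent of $(\xi,Y)$. This changes neither the MI nor $\hat D$. Put $D=\sum_i\xi_ia_i$, $K_0=\mathbb E\hat D\hat D^\top\preceq I$ and $\varepsilon=2\delta^{1/3}$. We must show that $K_0\in(1+2\varepsilon)\mathcal K_B$.

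*The case $\varepsilon>1/2$.* Take independent standard Gaussians $g_i$ and let $G=\sum_i\xi_i|g_i|a_i$. Then $G\sim\mathcal N(0,I)$ and $\mathbb E[G\mid Y]=\sqrt{2/\pi}\,\hat D$. Data processing and maximum entropy give
$$B\ge\mathsf{MI}(G;Y)\ge-\tfrac12\ln\det\big(I-\tfrac2\pi K_0\big).$$
This suffices, since $\pi/2<1+2\varepsilon$.

*The case $\varepsilon\le1/2$.* Put $K=(1-\varepsilon)K_0$ and $M=K(I-K)^{-1}$. For $y\in\mathbb R^d$, define
$$Z(y)=\mathbb E\exp\big(y^\top D-\tfrac12(D-y)^\top M(D-y)\big).$$
We claim that
$$\ln Z(y)\le\tfrac12\big(1+\tfrac\varepsilon2\big)\|y\|^2+\tfrac12\ln\det(I-K)+\tfrac\varepsilon4\operatorname{tr}K_0.\tag{13}$$

Let $\zeta\sim\mathcal N(0,M)$. Since $e^{-x^\top Mx/2}=\mathbb Ee^{\mathrm i\zeta^\top x}$, averaging over the signs gives
$$Z(y)\le\mathbb E_\zeta\prod_i\big|\cosh(a_i^\top y+\mathrm i\,a_i^\top\zeta)\big|.$$
For real $u,v$ we have $|\cosh(u+\mathrm iv)|^2=\sinh^2u+\cos^2v$, which is at most $\cosh^2u\le e^{u^2}$. If $v^2\le\varepsilon/3$, then $\cos^2v\le e^{-v^2}$ and $1/\cos^2v\le1+\varepsilon/2$. In that case Bernoulli's inequality gives
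$$\sinh^2u+\cos^2v\le e^{-v^2}\big(1+(1+\tfrac\varepsilon2)\sinh^2u\big)\le e^{-v^2+(1+\varepsilon/2)u^2}.$$
Let $\tau(v)=v^2\mathbf 1\{v^2>\varepsilon/3\}$. Combining the two bounds and using $\sum_ia_ia_i^\top=I$,
$$Z(y)\le e^{(1+\varepsilon/2)\|y\|^2/2}\ \mathbb E_\zeta\exp\Big(-\tfrac12\|\zeta\|^2+\tfrac12\sum_i\tau(a_i^\top\zeta)\Big).$$
Multiplying the measure $\mathcal N(0,M)$ by $e^{-\|\zeta\|^2/2}$ gives $\det(I-K)^{1/2}\,\mathcal N(0,K)$. Hence (13) follows if, for standard Gaussian $G$,
$$\mathbb E\exp\Big(\tfrac12\sum_i\tau(a_i^\top K^{1/2}G)\Big)\le e^{(\varepsilon/4)\operatorname{tr}K_0}.\tag{14}$$

Write $K_0^{1/2}a_i=\sqrt{c_i}\,u_i$ with unit vectors $u_i$, omitting zero vectors. Then $c_i\le\delta$, $\sum_ic_iu_iu_i^\top=K_0\preceq I$ and $\sum_ic_i=\operatorname{tr}K_0$. The $i$th factor in (14) is at most $f(u_i^\top G)^{c_i}$, where
$$f(t)=\exp\Big(\tfrac{1-\varepsilon}2\,t^2\,\mathbf 1\{t^2>\varepsilon/(3\delta)\}\Big).$$
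Using $\Pr[|g|>x]\le e^{-x^2/2}$ and $\delta=\varepsilon^3/8$,
$$\mathbb Ef(g)\le1+\varepsilon^{-1/2}e^{-\varepsilon^2/(6\delta)}=1+\varepsilon^{-1/2}e^{-4/(3\varepsilon)}\le1+\varepsilon/4.$$
For the last step, $\varepsilon^{-3/2}e^{-4/(3\varepsilon)}$ increases on $(0,1/2]$ and is below $0.2$ at $1/2$. Now (3) proves (14), and so (13).

Apply (2) with $\varphi=\hat D^\top D-\frac12(D-\hat D)^\top M(D-\hat D)$. Since $\operatorname{tr}M(I-K_0)\le\operatorname{tr}M(I-K)=\operatorname{tr}K$,
$$\mathbb E\varphi=\operatorname{tr}K_0-\tfrac12\operatorname{tr}M(I-K_0)\ge\tfrac{1+\varepsilon}2\operatorname{tr}K_0.$$
By (13),
$$\mathbb E\ln Z(\hat D)\le\tfrac{1+\varepsilon}2\operatorname{tr}K_0+\tfrac12\ln\det(I-K).$$
Subtracting gives $B\ge-\frac12\ln\det(I-K)$, so $K\in\mathcal K_B$. Finally, $1/(1-\varepsilon)\le1+2\varepsilon$. □

## Appendix B. Proof of Lemma 3

*Proof.* Let $F\succ0$ and $M=WF^{1/2}$. Since $\Psi_B(MM^\top)=\Psi_B(M^\top M)$, the value $\mathcal L_F(W)$ is the infimum, over positive definite $K\in\mathcal K_B$, of
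$$\operatorname{tr}\big[(I-MF^{1/2})J^{-1}(I-MF^{1/2})^\top+M(I+K^{-1})M^\top\big].$$
This is the error of a linear estimate of $w$ from $F^{1/2}w$ plus independent noise of covariance $I+K^{-1}$. Its minimum over $M$ is $\operatorname{tr}J_K^{-1}$, attained at $M=J_K^{-1}F^{1/2}K(I+K)^{-1}$. Positive definite matrices are dense in $\mathcal K_B$, which proves the first claim.

By continuity, it suffices to prove the inequalities for $F\succ0$. Write $F_\alpha=F+\alpha J$. Given $W$, put $W'=WFF_\alpha^{-1}$. Then $W'F_\alpha=WF$ and $W'F_\alpha W'^\top\preceq WFW^\top$, so $\mathcal L_{F_\alpha}(W')\le\mathcal L_F(W)$. In the other direction, $I-WF=(I-WF_\alpha)+\alpha WJ$ gives
$$\|(I-WF)J^{-1/2}\|_{\mathrm{HS}}^2\le(1+\alpha)\big(\|(I-WF_\alpha)J^{-1/2}\|_{\mathrm{HS}}^2+\alpha\operatorname{tr}WJW^\top\big).$$
Hence $\mathcal L_F(W)\le(1+\alpha)\mathcal L_{F_\alpha}(W)$. □

## Appendix C. Proof of Theorem 2

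*Proof.* Divide features and labels by $\sigma$, so that $\sigma=1$. Put $\alpha=4\theta^{1/4}\le1$ and $F_\alpha=F+\alpha J$. Each random matrix below acts on a fixed span of $n$ vectors, so the dimension factor in (4) and (5) is at most $n$.

*Lower bound.* Apply Theorem 1 with $F_\alpha$ in place of $F$. Then $a_i=g_iu_i$, where $u_i=F_\alpha^{-1/2}x_i$. We have $\sum_iu_iu_i^\top\preceq I$. Since $F_\alpha\succeq\alpha(F+J)$, we also have $\|u_i\|^2\le\kappa':=\kappa/\alpha$.

The identity $\mathbb Ee^{g^2/4}=\sqrt2$ gives $\mathbb E\max_ig_i^2\le4\ln(2n)$. Thus $\delta\le4\theta/\alpha=\theta^{3/4}$. For $2t\kappa'<1$, the Gaussian moment generating function gives
$$\ln\mathbb Ee^{tg_i^2u_iu_i^\top}\preceq\frac t{1-2t\kappa'}\,u_iu_i^\top.$$
By (4), $\mathbb E\|\sum_ia_ia_i^\top\|\le t^{-1}\ln n+(1-2t\kappa')^{-1}$. Take $x=\sqrt{2\theta/\alpha}$ and $2t\kappa'=x/(1+x)$ to get $h\le(1+x)^2$. Hence $s=1+O(\theta^{1/4})$, and Lemma 3 gives
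$$\mathsf{OPT}_B\ge\frac{\mathcal R_B(F_\alpha,J)}s\ge\frac{\mathcal R_B(F,J)}{s(1+\alpha)}.$$

*Upper bound.* Now let $u_i=P^{-1/2}x_i$. Then $P^{-1/2}P_SP^{-1/2}=I+\frac12\sum_i\xi_iu_iu_i^\top$, with $\|u_i\|^2\le2\kappa$ and $\sum_iu_iu_i^\top\preceq2I$. Put $t=\sqrt{2\theta}$. By (5), $P_S\succeq(1-t)P$ except with probability at most
$$ne^{-t^2/(2\kappa)}=\frac\kappa{2(1+Q)}.$$
For every $S$ we have $P_S\succeq J\succeq P/(1+Q)$. Therefore
$$\mathbb EP_S^{-1}\preceq\Big(\frac1{1-t}+\frac\kappa2\Big)P^{-1}\preceq(1+4\sqrt\theta)P^{-1}.$$

Let $A=\sum_ig_ix_i$, $D=\sum_i\xi_ig_ix_i$ and $\beta=\sum_{i\in S}g_ix_i-Jw$. Then $P_S^{-1}\sum_{i\in S}x_iy_i=w+P_S^{-1}\beta$, so (9) becomes
$$m=W(Fw+A+D+r),\qquad r=2(PP_S^{-1}-I)\beta.$$
Since $\mathbb E[\beta\beta^\top\mid S]=P_S$,
$$\mathbb Err^\top=4\big(P\,\mathbb E[P_S^{-1}]\,P-P\big)\preceq\alpha^2P.$$

Put $\bar r=\mathbb E[r\mid\mathcal U,w]$. We use $(a+b)(a+b)^\top\preceq(1+\lambda)aa^\top+(1+1/\lambda)bb^\top$ twice. First, $m-\mathbb E[m\mid\mathcal U]=W(D+r-\bar r)$. With $\lambda=\alpha$,
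$$\mathbb E\operatorname{Cov}(m\mid\mathcal U)\preceq(1+\alpha)\,W(F+\alpha P)W^\top.$$
Second,
$$\mathbb E[m\mid\mathcal U]-w=\big[(WF_\alpha-I)w+WA\big]+W(\bar r-\alpha Jw),$$
and the second moment matrix of $\bar r-\alpha Jw$ is at most $4\alpha^2P$. With $\lambda=4\alpha$,
$$\mathbb E\|\mathbb E[m\mid\mathcal U]-w\|^2\le(1+4\alpha)\Big(\|(I-WF_\alpha)J^{-1/2}\|_{\mathrm{HS}}^2+\operatorname{tr}W(F+\alpha P)W^\top\Big).$$
Now $F+\alpha P\preceq(1+\alpha)F_\alpha$. Apply Lemma 1, optimize over $K$ and $W$, and use Lemma 3:
$$\mathsf{OPT}_B\le(1+4\alpha)(1+\alpha)\inf_W\mathcal L_{F_\alpha}(W)\le(1+9\alpha)\,\mathcal R_B(F,J).$$
This half of the proof used the prior only through $\mathbb Eww^\top=J^{-1}$. □

## Appendix D. Proof of Lemma 4

*Proof.* If $\ell=0$, then $\rho_t=0$. Assume $\ell>0$. We write $C$ for absolute constants, $\|\cdot\|_r$ for the $L^r$ norm, and $p=\ln(en)$.

*Subset averages.* Let $c_i$ be vectors with sum zero, not all zero, and let $\bar c_S$ be their average over $S$. Put $H=\sum_ic_ic_i^\top$ and $\lambda=1/(2\operatorname{tr}H)$. For unconditioned signs and standard Gaussian $G$,
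$$\mathbb Ee^{\lambda\|\sum_i\xi_ic_i\|^2/2}=\mathbb E\prod_i\cosh(\sqrt\lambda\,c_i^\top G)\le\det(I-\lambda H)^{-1/2}\le\sqrt2.\tag{15}$$
If $|S|\ge n/4$, then $\|\bar c_S\|\le(2/n)\|\sum_i\xi_ic_i\|$. The complementary event has probability at most $e^{-n/8}$. Conditioning on $S\ne\emptyset$ at most doubles the mean of a nonnegative variable. Thus, if all $\|c_i\|\le1$,
$$\mathbb Ee^{n\|\bar c_S\|^2/16}\le2(\sqrt2+1)<e^2.\tag{16}$$

*Dependence on the secret.* The remainder $\rho_t$ is the average over $S$ of
$$c_i(w)=(\nabla\phi_i-\nabla f)(w)-(\nabla\phi_i-\nabla f)(w^*)$$
at $w=w_t$. These vectors sum to zero and have norm at most $\ell\|w-w^*\|$. Let $X=\|\rho_t\|^2/(\ell^2\|e_t\|^2)\in[0,1]$, with $X=0$ if $e_t=0$. Since $\mathsf{MI}(S;w_t)\le\mathcal I$, (2) and (16) give $\mathbb EX\le16(\mathcal I+2)/n$. By Hölder's inequality and $n^{1/p}\le e$,
$$\mathbb E\|\rho_t\|^2\le\ell^2(\mathbb EX)^{1-1/p}\|e_t\|_{2p}^2\le\frac{16e\,\ell^2(\mathcal I+2)}n\,\|e_t\|_{2p}^2.\tag{17}$$

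*Moments of the iterate.* Let $\tau^2=n^{-2}\sum_i\|\nabla\phi_i(w^*)\|^2$. Since $\Pr[|S|\le n/2]\ge1/3$, (10) gives $\operatorname{tr}\Gamma\ge\tau^2/3$. Use (15) when $|S|\ge n/4$, and $\|g_S\|\le n\tau$ otherwise. This yields
$$\|g_S\|_{2p}\le C\sqrt p\,\tau+n\tau(2e^{-n/8})^{1/(2p)}\le C\sqrt{p\operatorname{tr}\Gamma}.$$
Let $\check e_t$ be the error of the noiseless run on $f_S$. By contraction, $\|\check e_t\|\le q^t\|e_0\|+\|g_S\|/\mu$ and $\mathbb E[\|e_t-\check e_t\|^2\mid S]\le v_t$. Given $S$, the quantity $\|e_t-\check e_t\|$ is a $\sqrt{v_t}$-Lipschitz function of the standardized noise vectors. Gaussian concentration gives $\|e_t-\check e_t\|_{2p}\le C\sqrt{pv_t}$. Altogether,
$$\|e_t\|_{2p}^2\le Cp\big(q^{2t}\|e_0\|^2+\operatorname{tr}\Gamma/\mu^2+v_t\big).$$
Substituting into (17) proves the lemma. □

## Appendix E. Proof of Corollary 2

*Proof.* Write $\Psi=\Psi_B(\Gamma)$. Choose a positive definite $K_1\in\mathcal K_B$ with $\operatorname{tr}(\Gamma K_1^{-1})\le(1+\varepsilon)\Psi$. Put $b=B/(1+\varepsilon)$, $K=K_1/(1+\varepsilon)\in\mathcal K_b$ and
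$$V=\Gamma^{1/2}(K^{-1}-I)\Gamma^{1/2}+\frac{\varepsilon\Psi}dI.$$
Then $\Gamma^{1/2}V^{-1}\Gamma^{1/2}\preceq(K^{-1}-I)^{-1}$, so $\frac12\ln\det(I+V^{-1}\Gamma)\le b$. Also,
$$N_B\le N\le(1+4\varepsilon)N_B,\qquad\frac N{\lambda_{\min}(V)}\le\frac{5d}{\varepsilon\mu^2}.$$

The step size satisfies $\eta^*\mu T\le\ln(1+R^2/N)\le\Lambda$. Hence $\eta^*\le1/(2L)$, and it is admissible. It gives $q^T=N/(R^2+N)$, so
$$q^TR^2\le N,\qquad q^{2T}R^2+(1-q^T)^2N=(1/R^2+1/N)^{-1}.$$
It follows that
$$\chi\le120c_0(1+B)\,\frac{\ell^2}{\mu^2}\,\frac{d\Lambda\ln(en)}{\varepsilon n}.$$
For $c_1=1920c_0$, this is at most $\varepsilon^2B/16\le1+b$, so Theorem 3 applies. Since $(1+\varepsilon)^{-1/2}+\varepsilon/4\le1$, we get $\mathcal I\le B$. Since $B\le d$, the error is at most $(1+\varepsilon/4)^2(1+4\varepsilon)\le1+7\varepsilon$ times $(1/R^2+1/N_B)^{-1}$. □

## Appendix F. Proof of Theorem 4

*Proof.* Dividing the losses by $\mu$, assume $\mu=1$. As $\Gamma_0\succ0$, the infimum $\Psi=\Psi_B(\Gamma_0)$ is attained at some $K_*\succ0$. Put $M=\Gamma_0^{1/2}K_*^{-1}$ and $\Theta=M\Gamma_0^{1/2}$, so that $\operatorname{tr}\Theta=\Psi$. First-order optimality of $K_*$ gives
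$$\operatorname{tr}(M^\top MK)\le\Psi\qquad\text{for all }K\in\mathcal K_B.\tag{18}$$

*The pools.* Draw $w^*\sim\mathcal N(0,R^2\Theta/\Psi)$ and independent standard Gaussian vectors $G_i$, with average $\bar G$. Set
$$a_i=(G_i-\bar G)/\sqrt n,\qquad z_i=w^*+n\,\Gamma_0^{1/2}a_i.$$
The minimizer of the pool's loss is $w^*$, and $\mathbb E\|w^*\|^2=R^2$. By (10), $\mathbb E\Gamma=(n\,\mathbb E[1/|S|]-1)\Gamma_0\to\Gamma_0$.

*Lower bound.* Take a design with finite error. Extend it to unconditioned $S$ by releasing $0$ when $S=\emptyset$. This raises the error by at most $2^{-n}R^2$, and the MI by at most the binary entropy of $2^{-n}$. Call the new budget $B_n$, so that $B_n\to B$.

Let $D=\sum_i\xi_ia_i$ and $\bar\xi=n^{-1}\sum_i\xi_i$. For $i\in S$,
$$\mathbb E[z_i(MD)^\top\mid S]=(1-\bar\xi)\Theta,\qquad\mathbb E[z_iw^{*\top}\mid S]=R^2\Theta/\Psi.$$
Given $S$, the centered vector
$$X=MD-(1-\bar\xi)\frac\Psi{R^2}\,w^*$$
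is therefore uncorrelated with the sampled records. They are jointly Gaussian, so $X$ is independent of them. Definition 1 gives $\mathbb E\langle Y,X\rangle=0$. Also $\mathbb E\langle w^*,X\rangle=-\Psi$. Since $w^*$ is a function of the pool, we may replace $D$ by $\hat D=\mathbb E[D\mid Y,\mathcal U]$ to get
$$\Psi=\mathbb E\Big\langle Y-w^*,\ M\hat D-\frac\Psi{R^2}w^*+\bar\xi\,\frac\Psi{R^2}w^*\Big\rangle.$$

We have $\sum_ia_ia_i^\top\preceq n^{-1}\sum_iG_iG_i^\top$, which tends to $I$ in $L^1$, and $\mathbb E\max_i\|a_i\|^2\to0$. By (7) and $\mathcal K_{B_n}\subseteq(B_n/B)\mathcal K_B$, we get $\mathbb E\hat D\hat D^\top\in s_n\mathcal K_B$, where $s_n\to1$ does not depend on the design. Then (18) gives $\mathbb E\|M\hat D\|^2\le s_n\Psi$. Moreover, $\mathbb E[\hat D\mid\mathcal U]=0$ and $\mathbb E\bar\xi^2=1/n$. By Cauchy–Schwarz,
$$\Psi^2\le\mathbb E\|Y-w^*\|^2\,(1+n^{-1/2})^2\Big(s_n\Psi+\frac{\Psi^2}{R^2}\Big).$$
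Letting $n\to\infty$ proves the lower bound.

*Attainment.* Fix admissible $\eta$ and $T$ with $q^T=\Psi/(R^2+\Psi)$. On each pool, run (11) with $V=\Gamma^{1/2}(K_*^{-1}-I)\Gamma^{1/2}+I/n$. The iteration is linear, so $\mathbb E[w_T\mid\mathcal U,S]=\gamma|S|^{-1}\sum_{i\in S}z_i$, and $w_T$ is a design. Since $\ell=0$, Theorem 3 applies with $b=B$ and $\chi=0$. The run is therefore $B$-private, and its error averaged over pools is at most
$$q^{2T}R^2+\gamma^2\big(\operatorname{tr}(\mathbb E[\Gamma]K_*^{-1})+d/n\big)\ \longrightarrow\ (1/R^2+1/\Psi)^{-1}.\qquad\square$$
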